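# Broad Match Bidding with Public Prices and Submodular Values: Polynomial Inapproximability in the Value Oracle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Under broad match, the cost of a set of keywords is a coverage function that the advertiser can compute from posted prices. Even-Dar, Mansour, Mirrokni, Muthukrishnan and Nadav studied bidding with such costs and asked how well a submodular value can be maximized under a submodular budget. The known unconditional lower bounds for that question hide the cost from the algorithm, so they do not apply when prices are public.

We prove a polynomial lower bound for a cost that is fixed and fully known, when the value is a matroid rank function accessed through a value oracle. There is an absolute constant $\gamma>0$ such that, for infinitely many numbers $m$ of keywords, $m^{(\log_2 m)/160}$ oracle calls do not suffice to approximate the best ratio of value to cost within a factor $o(m^\gamma)$. Each keyword matches only itself and five other queries. The bound needs no complexity assumption and allows unlimited computation. In the same oracle model, budgeted bidding loses a polynomial factor even with throttling and a polynomially larger budget. The proof combines a rank-metric code with the polynomial Freiman–Ruzsa theorem.

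**Keywords:** Sponsored Search, Broad Match, Submodular Optimization, Oracle Lower Bounds

## 1. Introduction

An advertiser who places a broad match bid on a keyword pays for every query that the keyword matches. Different keywords match some of the same queries, and each such query is paid for once. A well chosen set of keywords can therefore cost far less than the sum of its parts.

Even-Dar et al. [9] formulated the resulting optimization problem with values that add up over queries. When every query is available as a keyword, they maximize profit with a minimum cut, and they meet a budget optimally with two budget-limited campaigns. For general keyword sets, they note that value and cost are both monotone submodular functions of the chosen keywords. Their paper ends with the problem of maximizing one such function subject to a bound on another.

The two functions reach the advertiser in different ways. Prices, volumes and matches come from the search engine, and she can write down the whole cost function. Value may have diminishing returns across queries, for instance when they bring the same customers. She may only be able to evaluate it on campaigns that she names. If the cost is additive, polynomially many evaluations give a constant-factor approximation [17]. We ask whether the same is true of a known broad match cost, at least when computation is free. It is not, and the loss is polynomial.

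Our results are the following. They hold for an absolute constant $\gamma>0$, for infinitely many $m$, and for randomized algorithms that evaluate or output at most $m^{(\log_2 m)/160}$ sets of keywords.

1. We construct a fixed market with $m$ keywords and a distribution over matroid rank functions $V$. Each keyword matches itself and five other queries. There is always a campaign whose value is one sixth of its cost. Yet, with high probability, every campaign that the algorithm names has value at most $m^{-\gamma}$ times its cost (Theorem 5.3).

2. For the same market and oracle values, the algorithm obtains only an $O(m^{-\gamma/2})$ fraction of the optimal budgeted value. This holds even if it may overspend by a factor $m^{\gamma/2}$ and run many throttled campaigns. After values are rescaled, it cannot find any campaign with positive profit, although the optimum returns $\Omega(m^\gamma)$ times its cost (Theorem 6.1).

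The market can be posed in the query language of [9], where additive values admit exact solutions. Thus the step from additive values to a matroid rank oracle already destroys those guarantees.

The closest earlier work is by Iyer and Bilmes [13]. When both functions are given by oracles, they obtain bicriteria guarantees of order $\sqrt m$, and a matching lower bound, up to logarithmic factors. Their lower bound follows [11, 18] in taking an additive value and hiding a cheap set inside the cost oracle. It disappears once the cost is known.

When both functions are explicit coverage functions, the covering version is Red-Blue Set Cover [4]. That problem is NP-hard to approximate within $2^{(\log m)^{1-o(1)}}$ [8] and has an $\tilde O(m^{1/3})$-approximation [7]. The polynomial hardness shown in [7] rests on the Hypergraph Dense-versus-Random conjecture of [6]. To our knowledge, Theorem 5.3 is the first unconditional polynomial lower bound for an explicitly given coverage cost.

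Our theorem does not determine the approximability of the case of two explicit coverage functions. An oracle bound cannot do so, since coverage functions of polynomial size can be reconstructed from evaluations [5]. Also, our constant $\gamma$ is small and the bound on evaluations is quasi-polynomial.

The proof hides a valuable set instead of a cheap one. For this we use a variant of the matroids of Balcan and Harvey [2] and an adversary argument in the style of Jensen and Korte [14]. The main work is to find a coverage cost with superpolynomially many cheap, almost disjoint campaigns, such that *every* cheap campaign is essentially covered by a few members of one almost disjoint family.

Three of our five queries form the linearity test of [3]. We analyze it through the Balog–Szemerédi–Gowers theorem, as Samorodnitsky [15] did, and use the theorem of Gowers, Green, Manners and Tao [12] to keep the losses polynomial. The other two queries are parity checks built from rank condensers, in the spirit of [10]. They make approximate solutions cluster, as happens in Hamming distance for expander codes [16, 1].

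## 2. Model

**The Market.** There is a set $Q$ of queries and a subset $S\subseteq Q$ of $m$ keywords. Each keyword matches itself and some other queries. A query $q$ has a price per click $c(q)$ and a number of clicks $n(q)$. All prices in our market equal 1, so a bid amounts to a choice of keywords. We call a set $T\subseteq S$ a *campaign*. Its cost is
$$C(T)=\sum_{q\text{ matched by some }s\in T}c(q)\,n(q).$$

**The Advertiser.** The advertiser has a monotone submodular value $V(T)$ for winning the keywords in $T$. Our hard values are *matroid rank functions*. These are the integer-valued submodular functions with $V(\emptyset)=0$ whose marginal values all lie in $\{0,1\}$.

**Bidding languages.** The keyword language allows bids on $S$ only, and the query language allows bids on all of $Q$. In our market a query outside $S$ matches only itself, so bidding on it brings no value. The two languages are therefore equivalent here.

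**Evaluations.** An algorithm knows the market and the distribution from which $V$ is drawn. It may be randomized and adaptive, and its running time is unrestricted. An *evaluation* names a campaign $T$ and returns $V(T)$. We count each output campaign as an evaluation.

**Budgets.** Under a *hard budget* $B$, the advertiser needs $C(T)\le B$. A *throttled campaign* is a nonempty set $T$ with a budget $\beta$, and it earns $V(T)\min\{1,\beta/C(T)\}$. Several throttled campaigns earn at most the sum of their separate earnings.

**Notation.** Logarithms have base 2, and all linear algebra is over $\mathbb F=\mathbb F_2$. For a subspace $H$, we write $H^2=H\times H$. Throughout, $N$ is a sufficiently large multiple of 300, and
$$z=2^N,\qquad k=z^2,\qquad m=k^2,\qquad d=2N/3,\qquad R=2^{N/100}.$$

## 3. A market with many cheap campaigns

We first fix two matrices that, taken together, expand every small subspace.

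**Lemma 3.1.** *There are $d\times 2N$ matrices $A_1,A_2$ of rank $d$ such that every subspace $H\subseteq\mathbb F^N$ of dimension $h\le N/50$ satisfies*
$$\dim A_1(H^2)+\dim A_2(H^2)\ \ge\ \tfrac94\,h .$$

*Proof.* Choose the matrices independently and uniformly. Both have rank $d$ with probability $1-o(1)$.

Fix $H$ with $h\ge1$, and reveal one at a time the images of a basis of $H^2$ under $A_1$ and under $A_2$. There are $4h$ steps. At each step, the new image lies in the span of the earlier images under the same matrix with conditional probability at most $2^{2h-d}$. If the inequality fails, this happens at more than $7h/4$ steps.

Since $d-2h\ge 47N/75$, the failure probability is at most $2^{4h}\,2^{-329hN/300}$. There are at most $2^{hN}$ choices of $H$, and $\sum_{h\ge1}2^{h(4-29N/300)}=o(1)$. ∎

Fix such matrices, and let $W_i\subseteq\mathbb F^{2N}$ be the image of $A_i^{\mathsf T}$. It has dimension $d$.

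**The keywords.** Let $G=\mathbb F^N\times\mathbb F^N$ and $S=G\times G$. For a keyword $s=(g,g')$ with $g=(x,y)$ and $g'=(x',y')$, write $\mathbf x(s)=(x,x')$ and $\mathbf y(s)=(y,y')$. Define five linear maps on $S$:
$$f_1(s)=g,\qquad f_2(s)=g',\qquad f_3(s)=g+g',$$
$$f_{3+i}(s)=\big(\mathbf x(s)+W_i,\ A_i\,\mathbf y(s)\big)\in(\mathbb F^{2N}/W_i)\times\mathbb F^d\qquad(i=1,2).$$

**The queries.** Keyword $s$ matches itself and the five queries $(j,f_j(s))$, $1\le j\le5$. A keyword has one click, a query with $j\le3$ has $z$ clicks, and a query with $j\ge4$ has $2^d$ clicks. Hence
$$C(T)=|T|+z\sum_{j=1}^3|f_j(T)|+2^d\sum_{j=4}^5|f_j(T)|.\tag{3.1}$$

**Example.** Suppose that $f_4$ and $f_5$ were left out. Then every coset of $U^2$ would cost $4k$, for every $N$-dimensional subspace $U\subseteq G$. If $U'$ is another such subspace and shares a hyperplane with $U$, four cosets of $U'^2$ cover $U^2$. By subadditivity, one of them has a quarter of the value of $U^2$. So no cheap campaign of this kind could be valuable on its own. The last two maps remove this obstacle.

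For an $N\times N$ matrix $M$, let $\Gamma_M=\{(x,Mx):x\in\mathbb F^N\}$ be its graph, and let $T_M=\Gamma_M^2\subseteq S$. With $\widehat M=\operatorname{diag}(M,M)$, define
$$\sigma_i(M)=A_i\widehat MA_i^{\mathsf T},\qquad \delta(M)=\operatorname{rank}\sigma_1(M)+\operatorname{rank}\sigma_2(M).$$
The maps $\sigma_i$ are linear, so $\delta(M+M')\le\delta(M)+\delta(M')$. Call $M$ a *codeword* if $\delta(M)=0$.

**Lemma 3.2.** *There are at least $2^{N^2/9}$ codewords. Each codeword $M$ has $|T_M|=k$ and $C(T_M)=6k$.*

*Proof.* The codewords are the solutions of $2d^2=8N^2/9$ homogeneous linear equations in $N^2$ unknowns. This gives the count.

For $j\le3$ we have $f_j(T_M)=\Gamma_M$, which has $z$ elements. On $T_M$, the map $f_{3+i}$ sends $\mathbf x$ to $(\mathbf x+W_i,\ A_i\widehat M\mathbf x)$. Since $\sigma_i(M)=0$, its kernel is $W_i$, so its image has $k/2^d$ elements. Each of the six terms in (3.1) therefore equals $k$. ∎

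**Lemma 3.3.** *If $\operatorname{rank}M\le N/50$, then $\operatorname{rank}M\le2\,\delta(M)$.*

*Proof.* Let $h=\operatorname{rank}M$, and write $M=XY^{\mathsf T}$ with $X,Y$ of size $N\times h$ and rank $h$. Then
$$\sigma_i(M)=\big(A_i\operatorname{diag}(X,X)\big)\big(A_i\operatorname{diag}(Y,Y)\big)^{\mathsf T}.$$
Let $H_X,H_Y$ be the column spaces of $X,Y$. Sylvester's rank inequality gives
$$\operatorname{rank}\sigma_i(M)\ge\dim A_i(H_X^2)+\dim A_i(H_Y^2)-2h .$$
Summing over $i$ and applying Lemma 3.1 twice gives $\delta(M)\ge\frac92h-4h=h/2$. ∎

In particular, two distinct codewords differ by a matrix of rank greater than $N/50$.

## 4. The structure of cheap campaigns

We now describe all campaigns whose cost is within a small power of $m$ of $6k$. We use two published theorems.

**Theorem 4.1** (Balog–Szemerédi–Gowers; see [19, Theorem 2.29]). *There is an absolute constant $c_0$ with the following property. Let $L\ge2$, and let $P,P'$ be finite nonempty subsets of an abelian group. Suppose that $E\subseteq P\times P'$ has at least $|P||P'|/L$ pairs, and that the sums of these pairs take at most $L\sqrt{|P||P'|}$ values. Then there are $P_1\subseteq P$ and $P_1'\subseteq P'$ with*
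$$|P_1|\ge L^{-c_0}|P|,\qquad |P_1'|\ge L^{-c_0}|P'|,\qquad |P_1+P_1'|\le L^{c_0}\sqrt{|P||P'|}.$$

**Theorem 4.2** (Gowers, Green, Manners and Tao [12]). *If $P$ is a nonempty subset of a finite vector space over $\mathbb F_2$ and $|P+P|\le L|P|$, then $P$ is covered by at most $2L^{12}$ cosets of a subspace of size at most $|P|$.*

The first three maps force a large cheap campaign to concentrate on a coset of a subspace.

**Lemma 4.3.** *There is an absolute constant $a\ge1$ with the following property. Let $K\ge2$, and let $Y\subseteq S$ satisfy $|Y|\ge k/K$ and $|f_j(Y)|\le Kz$ for $j=1,2,3$. Then there is a subspace $U\subseteq G$ with $K^{-a}z\le|U|\le Kz$ such that some coset of $U^2$ contains at least $K^{-a}k$ elements of $Y$.*

*Proof.* View $Y$ as the edge set of a bipartite graph between $f_1(Y)$ and $P'=f_2(Y)$. Let $P$ be the set of left vertices of degree at least $z/(2K^2)$. The other left vertices carry at most $k/(2K)$ edges, so at least $k/(2K)$ edges lie in $P\times P'$. Consequently $|P|$ and $|P'|$ both lie between $z/(2K^2)$ and $Kz$. The sums along edges lie in $f_3(Y)$.

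Theorem 4.1 therefore applies with $L=2K^3$. It gives sets $P_1\subseteq P$ and $P_1'\subseteq P'$ of size at least $K^{-O(1)}z$ with $|P_1+P_1'|\le K^{O(1)}z$. By Ruzsa's triangle inequality in characteristic two,
$$|P_1+P_1|\le|P_1+P_1'|^2/|P_1'|\le K^{O(1)}|P_1| .$$

Theorem 4.2 now gives a subspace $U$ with $|U|\le Kz$ and a coset $e+U$ containing at least $K^{-O(1)}z$ vertices of $P_1$. Thus $|U|\ge K^{-O(1)}z$. By the degree bound defining $P$, the set $Y_1$ of edges with left endpoint in $e+U$ has size at least $\eta k$, where $\eta=K^{-O(1)}$.

Call a right vertex *popular* if it meets at least $\eta z/(2K)$ edges of $Y_1$. Popular vertices carry at least $\eta k/2$ of these edges. If $g'$ is popular, the coset $e+g'+U$ contains at least $\eta z/(2K)$ elements of $f_3(Y)$. Since $|f_3(Y)|\le Kz$, the popular vertices lie in at most $2K^2/\eta$ cosets of $U$.

One of these cosets, say $e'+U$, carries at least $\eta^2k/(4K^2)$ edges of $Y_1$. All of those edges lie in $(e,e')+U^2$. ∎

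With this constant $a$, fix
$$\lambda=N/10^5,\qquad K=2^{\lambda/(a+3)} .$$

**Blocks and columns.** Consider families of matrices $M$ with $\delta(M)\le38\lambda$ in which any two members differ by a matrix of rank greater than $N/50$. The codewords form one such family. Extend it to a maximal one, $\mathcal M$.

A *block* is a coset of $T_M$ for some $M\in\mathcal M$. A *column* is a set of the form $\{s:\mathbf x(s)=\mathbf x_0\}$. Distinct columns are disjoint, and a block meets each column in exactly one keyword. Distinct blocks with the same matrix are disjoint. Blocks with different matrices $M,M'$ share at most $2^{2(N-\operatorname{rank}(M-M'))}$ keywords. So any two distinct blocks share at most
$$\omega=k/R^4$$
keywords.

The maps $f_4$ and $f_5$ restrict which subspaces can arise from Lemma 4.3.

**Lemma 4.4.** *Let $U\subseteq G$ be a subspace with $|\dim U-N|\le\lambda$ and $\dim f_{3+i}(U^2)\le2N-d+\lambda$ for $i=1,2$. Then every coset of $U^2$ is covered either by at most $k/R^2$ columns or by at most $2^{324\lambda}$ blocks.*

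*Proof.* Let
$$P=\{x:(x,y)\in U\text{ for some }y\},\qquad H=\{y:(0,y)\in U\}.$$
Put $p=N-\dim P$ and $h=\dim H$. Then $\dim U=N-p+h$, so $|h-p|\le\lambda$.

A coset of $U^2$ meets $2^{2(N-p)}$ columns. If $p\ge N/100$, this is at most $k/R^2$ and we are done. Assume therefore that $p<N/100$. Then $h\le N/50$ as well.

Choose a matrix $M$ such that $(x,Mx)\in U$ for all $x\in P$. Let $a_i=\dim A_i((P^\perp)^2)$. A vector $A_i^{\mathsf T}w$ lies in $P^2$ exactly when $w$ is orthogonal to $A_i((P^\perp)^2)$. Since $A_i^{\mathsf T}$ is injective,
$$\dim(P^2\cap W_i)=d-a_i .$$
The projection of $f_{3+i}(U^2)$ to its first coordinate is $(P^2+W_i)/W_i$, of dimension $2N-2p-d+a_i$. By hypothesis, the kernel of this projection has dimension at most $2p-a_i+\lambda$.

Viewed as a subspace of $\mathbb F^d$, that kernel contains $A_i(H^2)$. It also contains $A_i\widehat M(P^2\cap W_i)$. The latter space has dimension at least $\operatorname{rank}\sigma_i(M)-a_i$, because $P^2\cap W_i$ has codimension $a_i$ in $W_i$. We obtain
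$$a_i+\dim A_i(H^2)\le2p+\lambda,\qquad \operatorname{rank}\sigma_i(M)\le2p+\lambda.\tag{4.1}$$

Sum the first inequality over $i$, and apply Lemma 3.1 to $P^\perp$ and to $H$. This gives $\frac94(p+h)\le4p+2\lambda$. As $h\ge p-\lambda$, we get $p\le9\lambda$. The second inequality of (4.1) then gives $\delta(M)\le38\lambda$.

By maximality, some $M'\in\mathcal M$ has $\operatorname{rank}(M-M')\le N/50$. Since $\delta(M-M')\le76\lambda$, Lemma 3.3 improves this to $\operatorname{rank}(M-M')\le152\lambda$. Hence
$$\dim(U\cap\Gamma_{M'})\ge\dim P-152\lambda\ge N-161\lambda .$$
So $U\cap\Gamma_{M'}$ has index at most $2^{162\lambda}$ in $U$. Every coset of $U^2$ is therefore covered by at most $2^{324\lambda}$ cosets of $T_{M'}$. ∎

Combining the two lemmas gives the description we need.

**Lemma 4.5.** *If $C(T)\le Kk$, then all but at most $k/K$ keywords of $T$ are covered by at most $\sqrt R$ blocks together with at most $k/R^{3/2}$ columns.*

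*Proof.* By (3.1),
$$|T|\le Kk,\qquad |f_j(T)|\le Kz\ \ (j\le3),\qquad |f_j(T)|\le K2^{2N-d}\ \ (j\ge4).$$
Start with $Y=T$. While $|Y|\ge k/K$, apply Lemma 4.3 and delete from $Y$ the coset that it provides. There are at most $K^{a+1}\le2^\lambda$ rounds.

Consider one round, with subspace $U$ and coset $Z$, and let $j\in\{4,5\}$. Each nonempty fiber of $f_j$ on $Z$ has $|U|^2/|f_j(U^2)|$ elements. Since $|T\cap Z|\ge K^{-a}k$ and $|U|^2\le K^2k$,
$$K2^{2N-d}\ \ge\ |f_j(T\cap Z)|\ \ge\ K^{-a-2}\,|f_j(U^2)| .$$
Thus $\dim f_j(U^2)\le2N-d+\lambda$. Also $|\dim U-N|\le a\log K\le\lambda$. So Lemma 4.4 applies to $Z$.

Over all rounds we use at most $2^{325\lambda}\le\sqrt R$ blocks and at most $2^\lambda k/R^2\le k/R^{3/2}$ columns. ∎

## 5. Bidding with a value oracle

We next define values that are small on every column and on any chosen family of blocks. The construction adapts that of Balcan and Harvey [2], and we verify it directly.

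For integers $0\le j\le2R$ and $i\ge0$, let
$$\psi(j,i)=\frac{2k}{R}\,j-\omega\binom j2+(2R-j)\,i .$$
This is an integer. Since $\omega\binom j2\le\omega Rj\le kj/R$,
$$\psi(j,i)\ \ge\ \frac kR\,j+(2R-j)\,i\ \ge\ 0.\tag{5.1}$$
For a set $J$ of blocks and a set $I$ of columns, let $Z(J,I)$ be the union of all their members, and put
$$F(T,J,I)=\psi(|J|,|I|)+|T\setminus Z(J,I)| .$$
For a family $\mathcal B$ of blocks, define
$$V_{\mathcal B}(T)=\min\Big\{k,\ \min_{J\subseteq\mathcal B,\ |J|\le R}\ \min_I\ F(T,J,I)\Big\}.$$

**Lemma 5.1.** *For every family $\mathcal B$ of blocks, $V_{\mathcal B}$ is a matroid rank function.*

*Proof.* Write $V=V_{\mathcal B}$. It is integer-valued, and $V(\emptyset)=0$ by (5.1). Adding one keyword raises each term of the minimum by 0 or 1, so the same holds for $V$.

It remains to prove $V(T\cup T')+V(T\cap T')\le V(T)+V(T')$. If $V(T)$ or $V(T')$ equals $k$, this follows from monotonicity and $V\le k$. Otherwise let $(J,I)$ and $(J',I')$ attain the two minima. Put
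$$Z=Z(J,I),\qquad Z'=Z(J',I'),\qquad Z_0=Z(J\cap J',I\cap I').$$
Checking one keyword at a time gives
$$|(T\cup T')\setminus(Z\cup Z')|+|(T\cap T')\setminus(Z\cap Z')|\le|T\setminus Z|+|T'\setminus Z'|.\tag{5.2}$$

Let $j_1=|J\setminus J'|$, $j_2=|J'\setminus J|$, $i_1=|I\setminus I'|$ and $i_2=|I'\setminus I|$. A keyword of $(Z\cap Z')\setminus Z_0$ lies in a block or column used only by $(J,I)$, and also in one used only by $(J',I')$. The intersection bounds of Section 4 give
$$|(Z\cap Z')\setminus Z_0|\le\omega j_1j_2+j_1i_2+j_2i_1.\tag{5.3}$$
Expanding $\psi$ shows that the right side of (5.3) equals
$$\psi(|J|,|I|)+\psi(|J'|,|I'|)-\psi(|J\cup J'|,|I\cup I'|)-\psi(|J\cap J'|,|I\cap I'|).$$
Adding (5.2) and (5.3), we conclude that
$$F(T\cup T',J\cup J',I\cup I')+F(T\cap T',J\cap J',I\cap I')\le V(T)+V(T').$$

The second term on the left is at least $V(T\cap T')$. If $|J\cup J'|\le R$, the first is at least $V(T\cup T')$ by definition. If $R<|J\cup J'|\le2R$, it is at least $k\ge V(T\cup T')$ by (5.1). ∎

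Let $V_*$ be the function obtained from the family of all blocks. For a codeword $M$, let $V_M$ be the function obtained from all blocks except $T_M$. Set
$$\gamma=\frac1{10^6\,(a+3)} .$$

**Lemma 5.2.** *These functions have the following properties.*

1. *$V_*(T)\le m^{-\gamma}C(T)$ for every campaign $T$.*
2. *$V_M(T_M)=k$ for every codeword $M$.*
3. *For every campaign $T$, at most $R$ codewords $M$ have $V_M(T)\ne V_*(T)$.*

*Proof.* For the first property, we distinguish three ranges of cost.

If $C(T)\ge Kk$, then $V_*(T)\le k\le C(T)/K$.

If $C(T)\le k/\sqrt K$, then
$$V_*(T)\le|T|\le|f_1(T)|\,|f_2(T)|\le C(T)^2/k\le C(T)/\sqrt K .$$

In the remaining range, use the blocks and columns of Lemma 4.5 in the definition of $V_*$. For large $N$ we have $4K\le\sqrt R$, so
$$V_*(T)\le\frac{2k}R\sqrt R+2R\,\frac k{R^{3/2}}+\frac kK\le\frac{2k}K\le\frac{2\,C(T)}{\sqrt K}.$$
Finally $\sqrt K=m^{5\gamma/4}$, so $2/\sqrt K\le m^{-\gamma}$ for large $N$.

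For the second property, let $J$ consist of $j\le R$ blocks other than $T_M$, and let $I$ consist of $i$ columns. They cover at most $\omega j+i$ keywords of $T_M$. By (5.1),
$$F(T_M,J,I)\ge\frac kR\,j+Ri+k-\omega j-i\ge k .$$

For the third property, note that $V_*\le V_M\le k$. If $V_*(T)=k$, all the functions agree on $T$. Otherwise fix a pair $(J,I)$ attaining $V_*(T)$. This pair is also available for $V_M$ unless $T_M\in J$, and $|J|\le R$. ∎

We can now prove the main result.

**Theorem 5.3.** *There is an absolute constant $\gamma>0$ such that, for infinitely many $m$, the following holds. There is a market with $m$ keywords, each matching itself and five other queries, and a distribution over matroid rank functions $V$ of rank $\sqrt m$, such that:*

1. *Every $V$ in the support has a campaign of value $\sqrt m$ and cost $6\sqrt m$.*
2. *Consider any randomized algorithm that knows the market and the distribution, and accesses $V$ through at most $m^{(\log m)/160}$ evaluations. With probability $1-m^{-\Omega(\log m)}$, every campaign $T$ that it evaluates or outputs satisfies $V(T)\le m^{-\gamma}C(T)$.*

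*Proof.* Use the market of Section 3, and let $V=V_M$ for a uniformly random codeword $M$. The first assertion follows from Lemmas 3.2, 5.1 and 5.2.

For the second, let $\tau=m^{(\log m)/160}=2^{N^2/10}$. Fix the algorithm's random choices and run it against $V_*$, stopping after $\tau$ evaluations. The campaigns it names do not depend on $M$.

By Lemma 5.2, at most $\tau R$ codewords give a different answer on any of these campaigns. For every other codeword $M$, the run against $V_M$ is identical. In that run each named campaign has $V_M(T)=V_*(T)\le m^{-\gamma}C(T)$.

By Lemma 3.2, the exceptional codewords have probability at most
$$\tau R\,2^{-N^2/9}=2^{N/100-N^2/90}=m^{-\Omega(\log m)} .$$
Averaging over the random choices completes the proof. ∎

## 6. Budget Constraints and Profit

A bound on the ratio of value to cost survives throttling, splitting into campaigns and overspending. It therefore applies to each of the usual objectives.

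**Theorem 6.1.** *Take the market and the oracle values of Theorem 5.3, and let $B=6\sqrt m$. For every algorithm making at most $m^{(\log m)/160}$ evaluations, the following hold with probability $1-o(1)$.*

1. *(Hard budget.) The optimal value at budget $B$ is $\sqrt m$. Every output campaign of cost at most $m^{\gamma/2}B$ has at most a $6m^{-\gamma/2}$ fraction of this value.*
2. *(Throttling.) The same bound holds for the total earnings of any output collection of throttled campaigns whose budgets sum to at most $m^{\gamma/2}B$.*
3. *(Profit.) With the value scaled to $m^\gamma V$, the optimal profit is at least $(m^\gamma-6)\sqrt m$. An optimal campaign has value at least $m^\gamma/6$ times its cost. No output campaign has positive profit.*
4. *(Covering.) Every output campaign with $V(T)=V(S)$ costs at least $m^\gamma/6$ times as much as the cheapest such campaign.*

*Proof.* Work on the event that every output satisfies $V(T)\le m^{-\gamma}C(T)$. Parts 1 and 4 follow at once, since $V(S)=\sqrt m$ and some campaign attains this value at cost $B$.

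A throttled output campaign with budget $\beta$ earns at most $\beta V(T)/C(T)\le m^{-\gamma}\beta$. Summing over campaigns gives part 2.

For part 3, every output has $m^\gamma V(T)-C(T)\le0$, while $T_M$ has profit $m^\gamma k-6k$. Let $T^*$ be optimal. Since $V\le k$, we have $C(T^*)\le6k$. Hence
$$m^\gamma V(T^*)\ge(m^\gamma-6)k+C(T^*)\ge\tfrac16m^\gamma\,C(T^*).\qquad∎$$

Demand oracles need not help either. For a matroid rank function and any additive charges on keywords, the greedy algorithm finds a set maximizing value minus charges with at most $m+1$ evaluations. Both theorems therefore hold for a demand oracle that answers by this rule, with the allowed number of calls divided by $m+1$.

## 7. Concluding Remarks

Publishing prices and matches does not make submodular bidding approximable within a subpolynomial factor from polynomially many evaluations. Together with the upper bound of [13], our result shows that the best bicriteria guarantee in this model is $m^{\Theta(1)}$. The exponent remains open, and we have made no attempt to optimize $\gamma$.

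Two features of the construction invite further work. The first is the number five. If each keyword matches only one query besides itself, and that query is not a keyword, the market splits into independent clusters. Maximizing the ratio of value to cost then reduces to submodular knapsack problems. We do not know whether two extra queries already force a fixed polynomial loss.

The second is the number of evaluations. Our hidden object is a matrix with $O(\log^2m)$ entries, so quasi-polynomially many evaluations find it. An exponential lower bound by this method would need a coverage cost with exponentially many almost disjoint cheap campaigns that still satisfies an analogue of Lemma 4.5.
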